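# How Much Noise Hides a Frequency? Sharp Conditions for Initial State Privacy of Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much output noise keeps the initial state of an oscillator private when that state determines the frequency. We consider discrete-time systems on Riemannian manifolds whose outputs are Fourier coefficients of uniformly bounded measures, and whose spectral lines sweep an interval as the initial state varies. Let the noise at time $k$ have mean zero and variance at most $\sigma_k^2$, with $\sigma_k$ nondecreasing. A bounded pure differential privacy budget is attainable by independent noise if and only if $\sum 1/\sigma_k<\infty$. For correlated noise that does not depend on the state, the exact condition is $\sum 1/(\sqrt{k}\,\sigma_k)<\infty$. For state-dependent noise, it is $\sum 1/\sigma_k^2<\infty$. When the number of spectral lines is bounded, we also determine the order of growth of the optimal budget for state-independent noise. At constant variance it is logarithmic in time.

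## 1 Introduction

A frequency is hard to keep secret. The outputs of two undamped oscillators with nearby frequencies drift out of phase, so an eavesdropper never stops collecting evidence. Liu, Kawano, Xie and Cao [1] meet this difficulty when they apply their Riemannian theory of initial state privacy to an exo-system with a confidential frequency. With noise of constant variance, their parameter protection theorem certifies a budget that grows exponentially in time. This raises two questions. How fast must the budget grow? How much noise stops it from growing? We answer both, without restricting the shape of the noise distribution.

#### Literature Review

Differential privacy has been developed for filtering [2], consensus [3] and controller design [4]. For nonlinear systems, [1] gives sufficient conditions for independent Laplace noise. Necessary and sufficient conditions for structured Gaussian and Laplace noise are known for linear queries on affine manifolds [5]. The output of an oscillator, however, is nonlinear in its frequency. We know of no earlier sharp condition for protecting it over an unbounded horizon.

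Our constructions use several known ideas. Laplace noise is added in the Fourier domain in [6, 7], and scale by scale to a measure in [8]. Chebyshev moments are released with Gaussian noise under approximate privacy in [9]. Decoy frequencies hide a heart rate, under a different security notion, in [10]. That Laplace noise can be greatly improved at large budgets is the lesson of [11]. Our state-dependent mechanism is a local randomizer in the style of [12], combined with a theorem of de Leeuw, Kahane and Katznelson [13].

The closest work to our main lower bound concerns private counting. Randomized tree decoders were used by Ghazi et al. [14]. Bairaktari, Dahl and Larsen [15] and Harrison and Leeman [16] recently proved tight bounds for continual counting. The former correct the value at each node using the noise below it. The latter use an exponential score with a telescoping potential, and also treat mean squared error. Lemma 3.4 belongs to this family of arguments. Those counting bounds concern prefix sums with a single error level. Here the noise may vary irregularly between scales, and the tree must be found inside a spectrum that may have other components.

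#### Contribution

Assume that the outputs have bounded spectral mass and a moving spectral line (Assumption 2.3). Let the noise have mean zero and standard deviation at most $\sigma_k$, with $\sigma_k$ nondecreasing.

1. We find the exact condition for a bounded budget in each of three classes of mechanisms. The three conditions differ (Theorem 3.6).
2. For a bounded number of spectral lines and state-independent noise, we show that the least budget at time $k$ is, up to constant factors and an additive constant,
$$\sum_{i=1}^k\min\Big\{\frac1i,\frac1{\sqrt i\,\sigma_i}\Big\}.$$
One mechanism attains this at all times (Theorems 3.2 and 3.5). At constant variance the order is $\log k$, whereas independent noise needs order $k$.
3. For linear systems with $|A(\theta)|_2\le\lambda\le1$ and a scalar output, we protect the parameter $\theta$ with a dimension-free budget (Theorem 4.1).

#### Organization

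Section 2 sets up the problem. Section 3 proves the upper bounds, the lower bound and the three thresholds. Section 4 treats system parameters, and Section 5 revisits the exo-system of [1]. Section 6 concludes.

#### Notation

We write $\mathbf i=\sqrt{-1}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $t\in\mathbb T$, $|t|$ is the distance to $0$ and $\delta_t$ is the unit point mass. The total variation norm of a complex measure is $\|\mu\|$. Vector norms are $|\cdot|_1$ and $|\cdot|_2$, and the latter also denotes the induced matrix norm. The distribution $\operatorname{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$. Logarithms are natural.

## 2 Preliminaries

Let $\mathcal M$ be a connected Riemannian manifold with distance $d$. We study the system
$$x_{k+1}=f_k(x_k),\qquad y_k=h_k(x_k)+v_k\in\mathbb R .$$
The initial state $x_0=x$ is secret and lies in a known set $\mathcal C\subset\mathcal M$. The outputs $y_1,y_2,\dots$ are published. We write $g_k(x)$ for the noise-free output $h_k(x_k)$. A *mechanism* specifies, for each $x\in\mathcal C$, the law $\mathbb P_x$ of $y=g(x)+v$. We use the privacy notion of [1].

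**Definition 2.1.** Fix $\zeta>0$, and call $x,x'\in\mathcal C$ *adjacent* if $d(x,x')\le\zeta$. Let $(\epsilon_k)$ be nondecreasing. A mechanism is *$\epsilon_k$-differentially private*, or has *budget* $(\epsilon_k)$, if
$$\mathbb P_x\big((y_1,\dots,y_k)\in S\big)\le e^{\epsilon_k}\,\mathbb P_{x'}\big((y_1,\dots,y_k)\in S\big)$$
for all $k$, all Borel sets $S\subset\mathbb R^k$ and all adjacent $x,x'$. ◁

**Definition 2.2.** An *envelope* is a nondecreasing sequence $(\sigma_k)_{k\ge1}$ with $\sigma_1\ge1$. Relative to an envelope, a mechanism is

- *unbiased* if $\mathbb E_xv_k=0$ and $\mathbb E_xv_k^2\le\sigma_k^2$ for all $x$ and $k$;
- *additive* if, in addition, the law of $v$ does not depend on $x$;
- *independent* if it is additive and $v_1,v_2,\dots$ are independent. ◁

The normalization $\sigma_1\ge1$ only fixes the unit of the output. The mechanisms of [1] use independent noise. Throughout, we put
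$$w_k:=\min\Big\{\frac1k,\frac1{\sqrt k\,\sigma_k}\Big\},$$
which is a nonincreasing sequence. Each result below states which of the following assumptions it uses.

**Assumption 2.3.**

- **(A1)** *Bounded spectral mass.* There are $M>0$ and complex Borel measures $\mu_x$ on $\mathbb T$ such that $\|\mu_x\|\le M$ and $g_k(x)=\int e^{\mathbf ikt}\mu_x(dt)$ for all $x\in\mathcal C$ and $k\ge1$.
- **(A2)** *A moving line.* For every $\omega$ in some interval $I$ of positive length, there is $x_\omega\in\mathcal C$ with $\mu_{x_\omega}(\{\omega\})\ne0$.
- **(A3)** *Boundedly many lines.* Each $\mu_x$ is supported on at most $n$ points. ◁

Under (A1), we have $|g_k(x)|\le M$, and dominated convergence gives
$$\mu_x(\{\omega\})=\lim_{T\to\infty}\frac1T\sum_{k=1}^Tg_k(x)e^{-\mathbf ik\omega}.\tag{1}$$
No regularity of the map $\omega\mapsto x_\omega$ is assumed.

**Example 2.4.** Consider an integrable map $(p,\varphi)\mapsto(p,\varphi+\Omega(p))$ on $\mathcal C=\mathcal P\times\mathbb T^m$, with $\Omega:\mathcal P\to\mathbb R^m$ continuous. Let the output be
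$$h(p,\varphi)=\sum_{\nu\in\mathbb Z^m}c_\nu(p)e^{\mathbf i\nu\cdot\varphi},\qquad \sup_p\sum_\nu|c_\nu(p)|<\infty .$$
Then (A1) holds with $\mu_{(p,\varphi)}=\sum_\nu c_\nu(p)e^{\mathbf i\nu\cdot\varphi}\delta_{\nu\cdot\Omega(p)}$.

Suppose that some $\nu\cdot\Omega$ is nonconstant along a path on which $c_\nu\ne0$. Then (A2) holds. Indeed, the mass at $\nu\cdot\Omega(p)$ is a function of $\varphi$ with the nonzero Fourier coefficient $c_\nu(p)$, so it is nonzero for some $\varphi$. This covers the sampled angle of a frictionless pendulum whose energy ranges over a nondegenerate compact interval strictly between rest and the separatrix. ◁

For vector outputs, our upper bounds apply to each coordinate with separate noise, and the budgets add. The lower bounds apply as soon as one coordinate satisfies (A1) and (A2).

## 3 Differential Privacy Analysis

We begin with a finite time window. The noise is the output of a bank of decoy oscillators with random amplitudes.

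**Lemma 3.1.** *Assume (A1), and let $T\ge1$ be an integer and $s>0$. There is centered noise $(v_1,\dots,v_T)$, with law independent of $x$ and $\mathbb Ev_k^2\le s^2$, for which $(y_1,\dots,y_T)$ has the following budget for every pair $x,x'\in\mathcal C$:*

*(a) $21M\sqrt T/s$;*

*(b) $12n\log(13T/s^2)+21M$, provided that (A3) holds and $s^2\le T$.*

*Proof.* Let $N\ge3T$ and $t_l=2\pi l/N$ for $l=1,\dots,N$. Let
$$F_T(t)=\sum_{|p|<T}(1-|p|/T)e^{\mathbf ipt}\ge0$$
be the Fejér kernel. The de la Vallée Poussin kernel $V=2F_{2T}-F_T$ has degree less than $2T$, and its Fourier coefficients equal $1$ for $|p|\le T$. Put $c_l(t)=V(t-t_l)/N$. Then, for $1\le k\le T$,
$$e^{\mathbf ikt}=\sum_lc_l(t)e^{\mathbf ikt_l},\qquad\sum_l|c_l(t)|\le3,\qquad\sum_l|c_l(t)-c_l(t')|\le6T|t-t'|.\tag{2}$$
The identity follows from discrete orthogonality, since $|k-p|<N$ for $|p|<2T$. The first bound holds because translates of both Fejér kernels have average $1$ on the grid. For the second bound, apply Bernstein's inequality to $\sum_l\pm c_l$, which has degree less than $2T$ and is bounded by $3$.

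Define $B:\mathbb R^{2N}\to\mathbb R^T$ by
$$(B\xi)_k=\sum_l(\xi_l\cos kt_l+\xi_{N+l}\sin kt_l).$$
Take $v=B\xi$, where the entries of $\xi$ are independent, identically distributed and symmetric. Then $\mathbb Ev_k^2=N\,\mathbb E\xi_1^2$. If $(g_k(x))_{k\le T}=Ba(x)$, the output is a fixed function of $a(x)+\xi$. It therefore suffices to bound the likelihood ratios of $a(x)+\xi$.

(a) Take $N=3T$. Integrating the identity in (2) against $\mu_x$ and taking real parts gives such an $a(x)$, with $|a(x)|_1\le3\sqrt2M$. Let $\xi_l\sim\operatorname{Lap}(s/\sqrt{6T})$. Then $\mathbb Ev_k^2=s^2$, and the budget is at most $6\sqrt2M\sqrt{6T}/s\le21M\sqrt T/s$.

(b) Take $R=\lceil12T/s^2\rceil\le13T/s^2$ and $N=3RT$. Move each atom of $\mu_x$ to a nearest grid point, which is at distance at most $\pi/(3RT)$. Expand the resulting error by (2). This gives $a(x)=a'(x)+a''(x)$, where $a'(x)$ has at most $2n$ nonzero entries and
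$$|a'(x)|_1\le\sqrt2M,\qquad|a''(x)|_1\le2\sqrt2\pi M/R .$$
Give each $\xi_l$ the density
$$\varrho(z)=(1-R^{-2})\frac R2e^{-R|z|}+R^{-2}\frac12e^{-|z|}.$$
Its variance is at most $4/R^2$, so $\mathbb Ev_k^2\le12T/R\le s^2$.

The function $\log\varrho$ is $R$-Lipschitz. Moreover, $R^{-2}e^{-|z|}\le2\varrho(z)\le Re^{-|z|}$, so a shift by $z'$ changes $\log\varrho$ by at most $3\log R+|z'|$. Use the latter bound on the at most $4n$ nonzero entries of $a'(x)-a'(x')$, and the Lipschitz bound on $a''(x)-a''(x')$. The budget is at most
$$12n\log R+2\sqrt2M+4\sqrt2\pi M\le12n\log R+21M.\qquad\square$$

Independent banks on successive windows now give one mechanism for all times.

**Theorem 3.2.** *Assume (A1), and let $\sigma$ be an envelope.*

*(i) There is an additive mechanism with $\displaystyle\epsilon_k\le60M\sum_{i=1}^k\frac1{\sqrt i\,\sigma_i}$ for all $k$.*

*(ii) If (A3) also holds, there is an additive mechanism with $\displaystyle\epsilon_k\le200(n+M)\sum_{i=1}^kw_i$ for all $k$.*

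*Both guarantees hold for every pair of initial states in $\mathcal C$.*

*Proof.* For $j\ge0$, let block $j$ consist of the times in $[2^j,2^{j+1})$, and put $\beta_j=2^{j/2}/\sigma_{2^j}$. Every nonincreasing positive sequence $(u_i)$ satisfies
$$\sum_{j:\,2^j\le k}2^ju_{2^j}\le2\sum_{i\le k}u_i.\tag{3}$$
We use independent banks, and publish the output of each only on its own window. The budget at time $k$ is then at most the sum of the budgets of the windows that have begun.

(i) On block $j$, use Lemma 3.1(a) with $T=2^{j+1}$ and $s=\sigma_{2^j}$. This respects the envelope and costs at most $30M\beta_j$. Now apply (3) with $u_i=1/(\sqrt i\,\sigma_i)$.

(ii) Call block $j$ *exposed* if $\beta_j>1$, and treat the other blocks as in (i). Block $0$ is not exposed. Hence each maximal run of exposed blocks, finite or infinite, is preceded by a block $j_0$ with $\beta_{j_0}\le1$. Throughout the run, $\sigma_k^2\ge2^{j_0}$.

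For $l\ge0$, merge the blocks of the run with $2^l\le j-j_0<2^{l+1}$ into one window. On it, use Lemma 3.1(b) with $T=2^{j_0+2^{l+1}}$ and $s^2=2^{j_0}$. The cost is
$$12n\big(\log13+2^{l+1}\log2\big)+21M\le(48n+21M)2^l.\tag{4}$$
If $q$ blocks of the run have begun, then only windows with $2^l\le q$ have begun. Their total cost is at most $(96n+42M)q$. Summing over all runs and all other blocks, we obtain
$$\epsilon_k\le(96n+42M)\sum_{j:\,2^j\le k}\min\{1,\beta_j\}.$$
Since $\min\{1,\beta_j\}=2^jw_{2^j}$, the claim follows from (3). $\square$

We turn to lower bounds. The first step makes the moving line uniform and removes the geometry of $\mathcal M$ from the problem.

**Lemma 3.3.** *Assume (A1) and (A2). There exist $x_*\in\mathcal C$, $a\in\mathbb C\setminus\{0\}$, $r\in(0,1)$, an open interval $I_0$ of length less than $1$, and a dense set $E\subset I_0$ with the following property. For every $\omega\in E$, the state $x_\omega$ is adjacent to $x_*$, and*
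$$a^{-1}\mu_{x_\omega}=\delta_\omega+\nu_\omega'+\nu_\omega'',\qquad\|\nu'_\omega\|\le\tfrac1{16},\qquad\|\nu''_\omega\|\le M':=M/|a|,\tag{5}$$
*where $\nu_\omega''$ is supported at distance at least $r$ from $\omega$.*

*Proof.* Fix a countable dense subset of $\mathcal C$. For each $\omega\in I$, choose a point $x_*$ of this subset adjacent to $x_\omega$. Choose a nonzero $a\in\mathbb Q+\mathbf i\mathbb Q$ with $|a^{-1}\mu_{x_\omega}(\{\omega\})-1|\le1/32$. Then choose a rational $r\in(0,1)$ such that $a^{-1}\mu_{x_\omega}$ has total variation at most $1/32$ on $\{t:0<|t-\omega|<r\}$. These choices give (5).

There are only countably many triples $(x_*,a,r)$. By Baire's theorem, the frequencies assigned to one of them are dense in some subinterval of $I$. $\square$

The eavesdropper will search for the frequency along a binary tree. The envelope controls the noise on average over each level, but an adaptive search could be drawn to the few branches where the noise is large. The decoder in the next lemma therefore penalizes noisy subtrees.

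Nodes are words $u$ over $\{-1,+1\}$ of length $|u|\le J$. The children of $u$ are $us$ for $s=\pm1$, and the leaves are the words of length $J$. We write $u\preceq u'$ if $u$ is a prefix of $u'$.

**Lemma 3.4.** *Attach a linear functional $D_u$ on $\mathbb R^k$ to each node with $|u|<J$, and a vector $z_\ell\in\mathbb R^k$ to each leaf. Suppose that*
$$sD_u(z_\ell)\ge1\ \text{ whenever }us\preceq\ell,\qquad\sum_{|u|=j}|D_u(z_\ell)|\le\Lambda\ \text{ for all }j,\ell.\tag{6}$$
*Let $\gamma_0,\dots,\gamma_{J-1}\in[0,1]$ satisfy*
$$\sum_{i>j}2^{j-i}\gamma_i^2\le\frac{\gamma_j^2}{2\Lambda}\qquad\text{whenever }\gamma_j>0.\tag{7}$$
*Let $v$ be an integrable random vector and $z_*\in\mathbb R^k$. If $\mathbb P(z_\ell+v\in S)\le e^\epsilon\,\mathbb P(z_*+v\in S)$ for all leaves $\ell$ and Borel sets $S$, then*
$$\epsilon\ge\frac14\sum_{j<J}\Big(\gamma_j-\gamma_j^2\,2^{-j}\sum_{|u|=j}\mathbb E|D_u(v)|\Big).\tag{8}$$

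*Proof.* Put $W_\ell=0$ at the leaves. For $|u|=j<J$, define functions on $\mathbb R^k$ by
$$W_u=\frac{\gamma_j^2}4|D_u|+\frac{W_{u+}+W_{u-}}2,\qquad H_u=\gamma_jD_u-\frac2{\gamma_j}(W_{u+}-W_{u-}),$$
with $H_u=0$ if $\gamma_j=0$. Let $q(b)=1/(1+e^{-2b})=(1+\tanh b)/2$. Since $q(b)+q(-b)=1$, the formula
$$Q(\ell\mid y)=\prod_{us\preceq\ell}q\big(sH_u(y)\big)$$
defines a probability distribution on the leaves. The privacy hypothesis gives
$$\mathbb E\sum_\ell Q(\ell\mid z_\ell+v)\le e^\epsilon\,\mathbb E\sum_\ell Q(\ell\mid z_*+v)=e^\epsilon.\tag{9}$$

We bound the sum on the left from below for each fixed $v$. If $|u|=j$ and $\gamma_j>0$, then unfolding the recursion for $W$ and using (6) and (7) gives
$$\sum_{s=\pm1}|W_{us}(z_\ell+v)-W_{us}(v)|\le\frac\Lambda4\sum_{i>j}2^{j+1-i}\gamma_i^2\le\frac{\gamma_j^2}4 .$$
Consequently,
$$sH_u(z_\ell+v)\ge sH_u(v)+\gamma_j/2\qquad\text{whenever }us\preceq\ell .$$
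This also holds if $\gamma_j=0$. As $q$ is increasing, $\sum_\ell Q(\ell\mid z_\ell+v)\ge Z_\emptyset$, where $Z_\ell=1$ at the leaves and
$$Z_u=\sum_{s=\pm1}q\big(sH_u(v)+\gamma_j/2\big)Z_{us}.$$

We claim that
$$\log Z_u\ge\frac14\sum_{i\ge|u|}\gamma_i-W_u(v).\tag{10}$$
This is clear at the leaves. Assume it for the children of $u$, and write $\gamma=\gamma_{|u|}$ and $\alpha=H_u(v)$. Jensen's inequality with weights $q(s\alpha)$ gives
$$\log Z_u\ge\sum_sq(s\alpha)\log\frac{q(s\alpha+\gamma/2)}{q(s\alpha)}+\sum_sq(s\alpha)\log Z_{us}.\tag{11}$$
For $\gamma\in[0,1]$ we have
$$\frac{q(b)}{q(b+\gamma/2)}=1-q(-b)(1-e^{-\gamma})\le1-q(-b)\frac\gamma2 .$$
So the first sum in (11) is at least $\gamma q(\alpha)q(-\alpha)=\frac\gamma4(1-\tanh^2\alpha)$.

For the second sum, evaluate all functions at $v$. If $\gamma>0$, then $W_{u+}-W_{u-}=\frac\gamma2(\gamma D_u-\alpha)$. Using $\alpha\tanh\alpha\ge\tanh^2\alpha$, we obtain
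$$\sum_sq(s\alpha)W_{us}=\frac{W_{u+}+W_{u-}}2+\frac\gamma4(\gamma D_u-\alpha)\tanh\alpha\le W_u-\frac\gamma4\tanh^2\alpha .$$
If $\gamma=0$, then $\alpha=0$ and the same bound holds. Insert both estimates and the induction hypothesis into (11). The terms in $\tanh^2\alpha$ cancel, which proves (10).

Finally, (9) and Jensen's inequality give $\epsilon\ge\mathbb E\log Z_\emptyset$. Hence (10) at the root yields (8). $\square$

We can now match Theorem 3.2.

**Theorem 3.5.** *Assume (A1) and (A2). There are $c>0$ and $k_1\ge1$, depending only on the system, $\mathcal C$ and the adjacency relation, with the following property. For every envelope, every $\epsilon_k$-differentially private additive mechanism satisfies*
$$\epsilon_k\ge c\sum_{i=k_1}^kw_i\qquad\text{for all }k.$$
*If $g_1(x)\ne g_1(x')$ for some adjacent pair, one may take $k_1=1$.*

*Proof.* We use the objects of Lemma 3.3.

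*Step 1: matched filters.* Define
$$Y_T(t,y)=\operatorname{Re}\frac1{aT}\sum_{i=1}^Ty_ie^{-\mathbf iit},\qquad K_T(t)=\frac1T\sum_{i=1}^Te^{\mathbf iit}.$$
Then $Y_T(t,g(x))=\operatorname{Re}\,a^{-1}\!\int K_T(t'-t)\,\mu_x(dt')$, and
$$|K_T(t)|\le\min\Big\{1,\frac\pi{T|t|}\Big\},\qquad|K_T(t)-1|\le T|t|.\tag{12}$$
Fix an integer $T_0>\max\{66/r,\ 32\pi M'/r,\ 68/|I_0|\}$. For $T\ge T_0$, $\omega\in E$ and $|t-\omega|\le r/2$, formulas (5) and (12) give
$$\big|Y_T(t,g(x_\omega))-\operatorname{Re}K_T(\omega-t)\big|\le\frac1{16}+\frac{2\pi M'}{Tr}\le\frac18.\tag{13}$$

*Step 2: a tree of frequencies.* Put $T_j=256^jT_0$. Fix $k\ge T_0$, and define $J$ by $T_{J-1}\le k<T_J$. Let $\tau$ lie in the middle half $I_1$ of $I_0$. For $|u|=j<J$, set
$$t_\emptyset=\tau,\qquad t_{us}=t_u+\frac{16s}{T_j},\qquad D_u(y)=2\big(Y_{T_j}(t_{u+},y)-Y_{T_j}(t_{u-},y)\big).$$
All the points $t_u$ are within $17/T_0$ of $\tau$, so they lie in $I_0$. For each leaf, choose $\omega_\ell\in E$ with $|\omega_\ell-t_\ell|\le16/T_J$. Let $z_\ell$ and $z_*$ consist of the first $k$ entries of $g(x_{\omega_\ell})$ and $g(x_*)$.

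Suppose that $us\preceq\ell$ and $|u|=j$. Then
$$|\omega_\ell-t_{us}|\le\sum_{i>j}\frac{16}{T_i}\le\frac1{8T_j}.$$
The frequency of the other child of $u$ is at distance between $31/T_j$ and $33/T_j$ from $\omega_\ell$. By (12) and (13), $Y_{T_j}(\cdot,z_\ell)$ is at least $3/4$ at $t_{us}$ and at most $1/4$ at the other child. This proves the first part of (6).

For the second part, fix $t\in\mathbb T$. Let $u^*$ be a word of length $j+1$ whose frequency is nearest to $t$. For each $i\le j$, there are $2^{j-i}$ words $u'$ of length $j+1$ whose longest common prefix with $u^*$ has length $i$. Each has $|t_{u'}-t_{u^*}|\ge31/T_i$, and hence $|t-t_{u'}|\ge31/(2T_i)$. Therefore
$$\sum_{|u'|=j+1}|K_{T_j}(t-t_{u'})|\le1+\frac{2\pi}{31}\sum_{i\le j}\Big(\frac2{256}\Big)^{j-i}\le2 .$$
Integrating against the variation of $a^{-1}\mu_{x_{\omega_\ell}}$ proves the second part of (6), with $\Lambda=4M'$.

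*Step 3: averaging over $\tau$.* Whatever the correlations of the noise, Parseval's identity gives
$$\int_{\mathbb T}\mathbb E\,Y_T(t,v)^2\,dt\le\frac{2\pi}{|a|^2T^2}\sum_{i\le T}\sigma_i^2\le\frac{2\pi\sigma_T^2}{|a|^2T}.$$
Put $\rho_j=T_jw_{T_j}=\min\{1,\sqrt{T_j}/\sigma_{T_j}\}$. The difference $t_u-\tau$ does not depend on $\tau$. Thus the Cauchy–Schwarz inequality gives, for $|u|=j$,
$$\frac1{|I_1|}\int_{I_1}\mathbb E|D_u(v)|\,d\tau\le\frac{C_0}{\rho_j},\qquad C_0:=1+\frac4{|a|}\sqrt{\frac{2\pi}{|I_1|}}.\tag{14}$$

*Step 4: selecting levels.* Fix an integer $m$ with $2^m\ge8\Lambda+4$. Choose a residue class modulo $m$ in $\{0,\dots,J-1\}$ that carries at least a fraction $1/m$ of $\sum_{j<J}\rho_j$. Call an index $j$ of this class *active* if $\rho_{j+ml}\le2^l\rho_j$ for all $l\ge1$ with $j+ml<J$.

For any $j$ in the class, let $l\ge0$ maximize $2^{-l}\rho_{j+ml}$ subject to $j+ml<J$. Then $j+ml$ is active and $\rho_j\le2^{-l}\rho_{j+ml}$. Summing a geometric series yields
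$$\sum_{j\text{ active}}\rho_j\ge\frac1{2m}\sum_{j<J}\rho_j .$$
Set $\gamma_j=\rho_j/(2C_0)$ for active $j$, and $\gamma_j=0$ otherwise. Condition (7) holds because
$$\sum_{l\ge1}2^{-ml}4^l=\frac4{2^m-4}\le\frac1{2\Lambda}.$$

The mechanism is additive and every $x_{\omega_\ell}$ is adjacent to $x_*$. So Lemma 3.4 applies for each $\tau$, with $\epsilon=\epsilon_k$ and with weights that do not depend on $\tau$. Averaging (8) over $I_1$ and using (14), we obtain
$$\epsilon_k\ge\frac18\sum_j\gamma_j\ge\frac1{32mC_0}\sum_{j<J}\rho_j .$$
By monotonicity, $\sum_{T_j\le i<T_{j+1}}w_i\le256\rho_j$. This proves the bound with $k_1=T_0$.

*Step 5: the first terms.* Suppose that the law of $y_i$ under $x$ has density $L$ with respect to its law under $x'$. Put $\Delta_i=g_i(x)-g_i(x')$. Then
$$|\Delta_i|=|\mathbb E_{x'}[(L-1)v_i]|\le(e^{\|\log L\|_\infty}-1)\sigma_i .$$
Since $|\Delta_i|\le2M$ and $\sigma_i\ge1$, it follows that
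$$\|\log L\|_\infty\ge\log\Big(1+\frac{|\Delta_i|}{\sigma_i}\Big)\ge\frac{|\Delta_i|}{(1+2M)\sigma_i}.\tag{15}$$
If $\Delta_1\ne0$ for an adjacent pair, then $\epsilon_k\ge\epsilon_1\ge|\Delta_1|w_1/(1+2M)$. As $\sum_{i<T_0}w_i\le T_0w_1$, we may take $k_1=1$ after decreasing $c$. $\square$

We now determine when the budget can stay bounded forever.

**Theorem 3.6.** *Assume (A1) and (A2), and let $\sigma$ be an envelope. A mechanism with $\sup_k\epsilon_k<\infty$ exists*

*(i) among independent mechanisms if and only if $\displaystyle\sum_k\frac1{\sigma_k}<\infty$;*

*(ii) among additive mechanisms if and only if $\displaystyle\sum_k\frac1{\sqrt k\,\sigma_k}<\infty$;*

*(iii) among unbiased mechanisms if and only if $\displaystyle\sum_k\frac1{\sigma_k^2}<\infty$.*

*Moreover, the least budget of independent mechanisms lies between $c\sum_{i\le k}\sigma_i^{-1}-C$ and $2\sqrt2M\sum_{i\le k}\sigma_i^{-1}$, where $c,C>0$ do not depend on $k$ or $\sigma$.*

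*Proof.* (i) Independent noise $v_i\sim\operatorname{Lap}(\sigma_i/\sqrt2)$ gives the upper bound.

For the lower bound, (5) shows that $|\mu_{x_\omega}(\{\omega\})|\ge15|a|/16$ for all $\omega$ in the infinite set $E$. The measure $\mu_{x_*}$ has only finitely many atoms this large. So there is $\omega\in E$ at which $\mu_{x_\omega}$ and $\mu_{x_*}$ have different masses. Put $\Delta_i=g_i(x_\omega)-g_i(x_*)$. By (1), there are $c',C'>0$ with $\sum_{i\le k}|\Delta_i|\ge c'k-C'$ for all $k$. Since $1/\sigma_i$ is nonincreasing and at most $1$, summation by parts gives
$$\sum_{i\le k}\frac{|\Delta_i|}{\sigma_i}\ge c'\sum_{i\le k}\frac1{\sigma_i}-C'.$$

Let $L_i$ be the likelihood ratio of $y_i$ for the pair $(x_\omega,x_*)$. By independence,
$$\sum_{i\le k}\operatorname{ess\,sup}\log L_i\le\epsilon_k,\qquad\sum_{i\le k}\operatorname{ess\,sup}(-\log L_i)\le\epsilon_k .$$
All terms are nonnegative because $\mathbb E_{x_*}L_i=1$. Thus $\sum_{i\le k}\|\log L_i\|_\infty\le2\epsilon_k$, and (15) completes the proof of the lower bound.

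(ii) Sufficiency is Theorem 3.2(i). Conversely, a bounded budget implies $\sum w_k<\infty$ by Theorem 3.5. Since $(w_k)$ is nonincreasing, $kw_k\to0$. Hence $w_k=1/(\sqrt k\,\sigma_k)$ for all large $k$, and the series converges.

(iii) We use the theorem of de Leeuw, Kahane and Katznelson [13]. It gives an absolute constant $K$ such that, for every nonnegative $b\in\ell^2(\mathbb Z)$, some continuous $F:\mathbb T\to\mathbb C$ satisfies
$$\|F\|_\infty\le K\|b\|_{\ell^2},\qquad|\hat F_k|\ge b_k\ \text{ for all }k,\qquad\text{where }\hat F_k=\frac1{2\pi}\int_{\mathbb T}F(t)e^{\mathbf ikt}dt .$$

Suppose that $\sum\sigma_k^{-2}<\infty$. For $k_2$ large enough, the theorem provides $F$ with $\|F\|_\infty\le1$ and $|\hat F_k|\ge4M/\sigma_k$ for $k\ge k_2$. Draw $(\psi,t)\in\mathbb T^2$ once, with density
$$1+\frac1{2M}\operatorname{Re}\Big(e^{-\mathbf i\psi}\int F(t-t')\,\mu_x(dt')\Big)$$
relative to the uniform distribution. This density lies in $[1/2,3/2]$, so the draw has budget $\log3$. Integrating first in $\psi$ gives
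$$\mathbb E_xe^{\mathbf i(\psi+kt)}=\frac{\hat F_k\,g_k(x)}{4M}.$$
For $k\ge k_2$, publish $y_k=\operatorname{Re}\big(4Me^{\mathbf i(\psi+kt)}/\hat F_k\big)$. Then $\mathbb E_xy_k=g_k(x)$ and $|y_k|\le\sigma_k$, so the variance is at most $\sigma_k^2$. For the finitely many earlier times, use independent Laplace noise as in (i). The total budget is finite.

Conversely, suppose that an unbiased mechanism has $\epsilon_k\le\epsilon$ for all $k$, while $S_T:=\sum_{k\le T}\sigma_k^{-2}\to\infty$. Put
$$U_T(t)=\frac1{aS_T}\sum_{k\le T}\sigma_k^{-2}y_ke^{-\mathbf ikt}.$$
The kernel $S_T^{-1}\sum_{k\le T}\sigma_k^{-2}e^{\mathbf ikt}$ equals $1$ at $t=0$. By summation by parts, its modulus is at most $\min\{1,\pi/(S_T|t|)\}$. So (5) gives, for all large $T$ and all $\omega\in E$,
$$|\mathbb E_{x_\omega}U_T(\omega)|\ge\frac{15}{16}-\frac{\pi M'}{rS_T}\ge\frac12 .$$
Privacy then gives $\mathbb E_{x_*}|U_T(\omega)|^2\ge e^{-\epsilon}/4$. The left side is continuous in $\omega$, so this holds on all of $I_0$. On the other hand, $\mathbb E_{x_*}y_k^2\le(1+M^2)\sigma_k^2$, and Parseval's identity yields
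$$\int_{\mathbb T}\mathbb E_{x_*}|U_T(t)|^2dt\le\frac{2\pi(1+M^2)}{|a|^2S_T}\longrightarrow0 .$$
This is a contradiction. $\square$

To see that the three conditions differ, take $\sigma_k=\sqrt k\,(1+\log k)^\beta$ with $\beta\ge0$. Independent noise fails for every $\beta$. Additive noise succeeds exactly when $\beta>1$, and unbiased noise exactly when $\beta>1/2$. None of the conditions depends on the Riemannian metric or on $\zeta$, so shrinking the adjacency radius cannot make an unbounded optimal budget bounded.

## 4 Application in System Parameter Protection

Following [1], we regard the secret parameter of the linear system
$$z_{k+1}=A(\theta)z_k,\qquad y_k=c^\top z_k+v_k$$
as part of the initial state $x=(z_0,\theta)$. The next result also covers damped systems, for which the noise may decay.

**Theorem 4.1.** *Let $0<\lambda\le1$ and $|c|_2\le1$. Suppose that $|A(\theta)|_2\le\lambda$ and $|z_0|_2\le M$ on $\mathcal C$. Let $\sigma_k/\lambda^k$ be positive and nondecreasing. Then centered state-independent noise with $\mathbb Ev_k^2\le\sigma_k^2$ attains, for every pair of initial states,*
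$$\epsilon_k\le60M\sum_{i=1}^k\frac{\lambda^i}{\sqrt i\,\sigma_i}.$$

*Suppose further that, for each $\omega$ in an interval of positive length, some $(z_0,\theta)\in\mathcal C$ has $c^\top\Pi z_0\ne0$. Here $\Pi$ is the orthogonal projection onto $\ker(A(\theta)-\lambda e^{\mathbf i\omega}I)$. Then such noise can attain a bounded budget if and only if $\sum_k\lambda^k/(\sqrt k\,\sigma_k)<\infty$.*

*Proof.* Dividing $y_k$ by $\lambda^k$ does not change privacy. Neither does a change of output unit, under which the claimed bound is invariant. We may therefore assume that $\lambda=1$ and that $\sigma$ is an envelope.

Sz.-Nagy's dilation theorem [17] states that for every contraction $A$ there is a unitary $U$ on a larger Hilbert space such that $A^k$ is the compression of $U^k$ for all $k\ge0$. Hence $c^\top A(\theta)^kz_0=\langle U^kz_0,c\rangle$. By the spectral theorem, this equals $\int e^{\mathbf ikt}\mu_x(dt)$ with $\|\mu_x\|\le|c|_2|z_0|_2\le M$. So (A1) holds, and Theorem 3.2(i) gives the bound.

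By the mean ergodic theorem for contractions, $T^{-1}\sum_{k=1}^T(e^{-\mathbf i\omega}A(\theta))^k\to\Pi$. Thus (1) gives $\mu_x(\{\omega\})=c^\top\Pi z_0$. The additional hypothesis is therefore (A2), and Theorem 3.6(ii) applies. $\square$

Theorem 4.1 of [1] assumes a bound on $dA/d\theta$ and gives a budget proportional to $\sum_{i\le k}\bar\lambda^i/\sigma_i$, for some $\bar\lambda>\lambda$. The result above replaces $\bar\lambda^i$ by $\lambda^i/\sqrt i$ and requires no regularity in $\theta$.

## 5 A Numerical Example

The exo-system in [1, Section 5] has noise-free output
$$g_k(\omega)=r_1\cos k\omega+r_2\sin k\omega,\qquad0<\omega\le1 .$$
Frequencies are adjacent when $|\log(\omega/\omega')|\le\zeta$. Fix $(r_1,r_2)\ne0$. Then (A1)–(A3) hold with $n=2$, and $g_1$ is not locally constant. By Theorems 3.2 and 3.5, the optimal additive budget is within constant factors of $\sum_{i\le k}w_i$, uniformly in $k$ and in the envelope. Together with Theorem 3.6, this gives the following optimal orders as $k\to\infty$.

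| Envelope $\sigma_k$ | Independent noise | Additive noise |
|---|---|---|
| $k^\alpha$, $0\le\alpha\le\frac12$ | $k^{1-\alpha}$ | $\log k$ |
| $\sqrt k(1+\log k)^\beta$, $0<\beta<1$ | $\sqrt k/(\log k)^\beta$ | $(\log k)^{1-\beta}$ |
| $\sqrt k(1+\log k)$ | $\sqrt k/\log k$ | $\log\log k$ |
| $\sqrt k(1+\log k)^\beta$, $\beta>1$ | $\sqrt k/(\log k)^\beta$ | $1$ |

The first row shows that raising the noise from a constant level all the way to $\sqrt k$ improves the optimal additive budget by at most a constant factor.

Now take the first design in [1]. The amplitude is at most $300$, the Laplace scale is $22.21$, and the certified budget after $k$ samples is $1000(1.1^k-1)$. The elementary bound $|g_k(\omega)-g_k(\omega')|\le600$ already improves this to $600k/22.21$ for the same noise.

Keep the same variance, and use the standard deviation $22.21\sqrt2$ as the output unit. Then $\sigma_k\equiv1$ and $M<9.56$. In the construction of Theorem 3.2(ii), time $1$ costs at most $287$. By the left side of (4), the window $2^{2^l}\le k<2^{2^{l+1}}$ costs at most $263+34\cdot2^l$. Evaluating these formulas gives the following guarantees.

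| $k$ | Certified in [1] | Laplace noise, elementary bound | Decoy banks |
|---|---|---|---|
| $2^8-1$ | $\approx3.6\times10^{13}$ | $\approx6.9\times10^3$ | $1314$ |
| $2^{16}-1$ | $>10^{2715}$ | $\approx1.8\times10^6$ | $1849$ |
| $2^{32}-1$ | $>10^{10^8}$ | $\approx1.2\times10^{11}$ | $2656$ |

All these budgets are too large to be useful guarantees, and our constants are not optimized. The table only illustrates the rates of growth. By Theorem 3.6(iii), no unbiased mechanism of bounded variance has a bounded budget for this exo-system.

## 6 Conclusions

For systems with bounded spectral mass and a moving spectral line, we have characterized the nondecreasing noise envelopes that allow a bounded privacy budget. Temporal correlation lowers the threshold from about $k$ to about $\sqrt k$, and dependence on the state saves a further logarithmic factor. When the number of lines is bounded, banks of decoy oscillators attain the optimal order of budget growth among additive mechanisms. Three questions remain open: the case of non-monotone envelopes, the growth rate for infinitely many lines when $\sigma_k<\sqrt k$, and the sharp dependence of the constants on $\zeta$.

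## References

1. L. Liu, Y. Kawano, A. Xie, M. Cao. Initial state privacy of nonlinear systems on Riemannian manifolds. arXiv:2503.24089, 2025.
2. J. Le Ny, G. J. Pappas. Differentially private filtering. *IEEE Trans. Automatic Control* 59, 2014.
3. E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. *Automatica* 81, 2017.
4. Y. Kawano, M. Cao. Design of privacy-preserving dynamic controllers. *IEEE Trans. Automatic Control* 65, 2020.
5. Z. Ren, L. Wang, D. Yuan, G. Shi. Differential privacy on affine manifolds: geometrically confined privacy in linear dynamical systems. arXiv:2601.14725, 2026.
6. V. Rastogi, S. Nath. Differentially private aggregation of distributed time-series with transformation and encryption. *SIGMOD*, 2010.
7. N. Fawaz, S. Muthukrishnan, A. Nikolov. Nearly optimal private convolution. arXiv:1301.6447, 2013.
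8. M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. arXiv:2204.09167, 2022.
9. C. Musco, C. Musco, L. Rosenblatt, A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385, 2024.
10. PrivyWave: privacy-aware wireless sensing of heartbeat. arXiv:2511.02993, 2025.
11. Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Information Theory* 62, 2016.
12. J. C. Duchi, M. I. Jordan, M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 2018.
13. K. de Leeuw, J.-P. Kahane, Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris Sér. A* 285, 1977.
14. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. *ICALP*, 2023.
15. K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
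16. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
17. B. Sz.-Nagy. Sur les contractions de l'espace de Hilbert. *Acta Sci. Math. (Szeged)* 15, 1953.
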